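# Shrinkage as an Eligibility Trace: Convergence and Divergence of the Liu–West Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

The Liu–West filter learns the static parameter of a state-space model online. It combines: 1) a consensus step, which shrinks the particles towards their mean by a factor $a$, and 2) local perturbation and reweighting. Whether it is consistent has remained open, even in the absence of Monte Carlo error. We show that the consensus step turns the filter into a stochastic approximation algorithm driven by an eligibility trace with parameter $a$, whose mean ODE need not be a gradient flow. For well-specified, uniformly mixing models, one number $\kappa$ governs the behavior near the true parameter. If $\kappa<0$, the filter concentrates at the truth with probability zero. If $0<\kappa<1/2$, it converges locally, but its error is $n^{-\kappa+o(1)}$ while its reported variance is of order $1/n$. If $\kappa>1/2$, the estimate is asymptotically normal, and we compute its covariance. All three cases occur for every $a<1$. In a scalar, identifiable linear Gaussian model, the estimate tends to infinity almost surely from every Gaussian prior, while the reported variance tends to zero.

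## 1 Introduction

*Online parameter learning in state-space models* is a basic task in tracking, econometrics, epidemiology and other fields where data arrive sequentially and the likelihood is intractable. A common approach attaches a parameter value to each particle of a particle filter and keeps the population diverse by *artificial dynamics* [3]. Random perturbation inflates the posterior variance. Liu and West [2] compensated for this by first *shrinking* each particle towards the population mean, so that the mean and covariance of the parameter are preserved. Their filter has become a standard tool.

Its theory is much less developed. The survey [4] points out that the bias caused by such dynamics is hard to quantify. Convergence results exist for *random-walk perturbations with a prescribed scale*: [5, 6] treat iterated filtering, [7] treats independent data, and [8] treats general state-space models. Nested filters are analyzed in [9]. None of these results covers the Liu–West kernel, which is centered and scaled by the filter's own moments. To our knowledge, it has not been determined whether this filter learns the true parameter of a well-specified model, even with infinitely many particles.

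Our approach comes from the study of *distributed temporal-difference learning* by Stanković, Beko and Stanković [1]. They consider local updates with *eligibility traces*, followed by convexification with a row-stochastic matrix. They average out the fast state-trace process to obtain a mean ODE, and find that the limit depends on which variables take part in the consensus. The Liu–West filter has the same two-part form, although its weights depend on the data, so the theorems of [1] do not apply. Our starting observation is that here the consensus step itself *creates* a trace, whose decay parameter is the second eigenvalue of the consensus matrix. The analysis is also connected to the following work:

- [10] reads likelihood derivatives off Gaussian perturbations, using Stein's identity.
- [11, 12] introduce discounted scores deliberately, for variance reduction, and [11] shows that they give unbiased estimating equations.
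- [13, 14] show that identification schemes with approximate gradients can be unstable, as off-policy temporal-difference learning can be [15].

The main contribution is a negative answer to the consistency question, together with a criterion for local convergence and the resulting rates. We first derive a pathwise expansion of the nonlinear, measure-valued recursion (Lemma 3). It identifies a discounted score $\psi$ which takes the place of the true score $s$. The criterion is the smallest real part $\kappa$ of an eigenvalue of $(E\psi\psi^T)^{-1}E\psi s^T$ (Theorems 1 and 2). For a linear Gaussian model the conclusions are global (Theorem 3).

Section 2 defines the algorithm. Section 3 contains the preliminary results and the convergence proofs. Section 4 discusses the loss of information and the design of the consensus step. Section 5 gives the examples.

## 2 The Liu–West Filter

### 2.1 Problem Formulation and Definition of the Algorithm

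Consider a hidden Markov chain $\{X_n\}$ with transition density $f_\theta(x,x')$ with respect to a probability measure $\nu$. The observation $Y_n$ has conditional density $g_\theta(X_n,\cdot)$, and $\theta\in\mathbb R^d$. All spaces are standard Borel.

The filter carries $N$ particles $(\theta_i,x_i)$ with normalized weights $w_i$. Let $m$ and $V$ be the weighted mean and covariance of the $\theta_i$, and fix $a\in[0,1)$. Each iteration has *two parts*. The first is the *convexification*

$$\theta_i\leftarrow a\theta_i+(1-a)\sum_j w_j\theta_j. \tag{1}$$

Its matrix $aI+(1-a)\mathbf 1w^T$ is row-stochastic, and all its eigenvalues but one equal $a$. The second part is the *local update*. The particles are resampled, each parameter receives $\mathcal N(0,(1-a^2)V)$ noise, a new state is drawn from $f_{\theta_i}$, and the particle is weighted by $g_{\theta_i}$. The settings recommended in [2] correspond to $a$ between about $0.974$ and $0.995$.

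The particles target the following recursion for laws $\mu_n$ of $(\theta,x)$:

$$\mu_{n+1}(d\theta',dx')\propto g_{\theta'}(x',Y_{n+1})\,\nu(dx')\int\mu_n(d\theta,dx)\,\mathcal N\big(d\theta';a\theta+(1-a)m_n,(1-a^2)V_n\big)f_{\theta'}(x,x'). \tag{2}$$

Here $m_n$ and $V_n$ are the mean and covariance of $\theta$ under $\mu_n$. The look-ahead step used in [2] changes the proposal but not this target. We study (2), that is, the error which remains when Monte Carlo error is removed. The prior is $\mu_0=\mathcal N(m_0,V_0)\otimes\chi$, with $V_0\succ0$ and $\chi$ arbitrary.

(A1) $0<f_-\le f_\theta(x,x')\le f_+<\infty$.

(A2) $g_\theta(\cdot,y)$ is positive and $\nu$-integrable. The functions $\log f_\theta$ and $\log g_\theta$ are $C^4$ in $\theta$, with derivatives of orders one to four bounded uniformly in all arguments.

(A3) $\{Y_n\}_{n\in\mathbb Z}$ is the stationary observation process at a parameter $\theta^*$.

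Write $\mathcal F_n=\sigma(Y_k,k\le n)$. The event that the filter learns the parameter is

$$\Gamma=\{m_n\to\theta^*,\ V_n\to0\}.$$

The letter $B$ denotes a finite constant which may change from line to line.

## 3 Convergence Analysis

### 3.1 Preliminaries

#### 3.1.1 Properties of the Trace Processes

For a time-varying parameter path $\vartheta=(\vartheta_k)$, define

$$\ell_n(\vartheta)=\log\int\chi(dx_0)\prod_{k=1}^n f_{\vartheta_k}(x_{k-1},x_k)\,g_{\vartheta_k}(x_k,Y_k)\,\nu(dx_k),\qquad h_n=\ell_n-\ell_{n-1}. \tag{3}$$

Let $\partial_k$ denote the gradient with respect to $\vartheta_k$. The next lemma is a form of the standard forgetting estimates [16].

**Lemma 1.** *Under (A1) and (A2) there are $B$ and $\rho\in(0,1)$ such that, for all data and paths, $1\le r\le4$ and $k_1\le\dots\le k_r\le n$:*

*a) $|\partial_{k_1}\cdots\partial_{k_r}\ell_n|\le B\rho^{k_r-k_1}$ and $|\partial_{k_1}\cdots\partial_{k_r}h_n|\le B\rho^{n-k_1}$;*

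*b) for $j\ge1$, $h_n$ and these derivatives of it change by at most $B\rho^j$ if everything up to time $n-j$ is changed (starting time, initial law, parameters and data).*

**Proof:** Normalizing the integrand of (3) gives a Markov law for $(X_0,\dots,X_n)$. Its kernels are proportional to $f(x,x')u(x')\nu(dx')$ for positive functions $u$. By (A1), each dominates $f_-/f_+$ times a probability measure not depending on $x$. This remains true if the $g$'s are multiplied by bounded positive functions.

Hence two groups of variables separated by $j$ steps have a joint law within $(1-f_-/f_+)^j$, in total variation, of the product of their laws. A joint cumulant vanishes if its arguments split into two independent groups. Splitting at the largest gap shows that a joint cumulant of at most six bounded functions of pairs $(X_{k-1},X_k)$ decays geometrically in the range of their time indices.

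The derivatives of $\ell_n$ are finite sums of such cumulants, formed from derivatives of $\log(fg)$. This gives the first bound.

For the second, put $U(x)=\log\int f_{\vartheta_n}(x,x')g_{\vartheta_n}(x',Y_n)\nu(dx')$. It has bounded oscillation and bounded derivatives in $\vartheta_n$. We have $h_n=\int_0^1E^tU(X_{n-1})\,dt$, where $E^t$ refers to the law for horizon $n-1$, tilted by $e^{tU}$. Every cumulant in a derivative of this expression contains $U$ or a derivative of $U$, which proves the bound.

In b), derivatives with $k_1\le n-j+1$ are already $O(\rho^j)$ by a). Otherwise, the change amounts to a tilt by $e^{U'(X_{n-j+1})}$, where $|U'|\le\log(f_+/f_-)$ and $U'$ does not depend on the differentiated parameters. Interpolating this tilt adds $U'$ to each cumulant, and b) follows. ∎

By b), the starting time can be sent to $-\infty$. Evaluating the limiting derivatives at the constant path $\theta$, define the stationary processes

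$$\psi_n(\theta)=\sum_{j\ge0}a^j\partial_{n-j}h_n,\qquad H_n(\theta)=\sum_{i,j\ge0}a^{i+j}\partial_{n-i}\partial_{n-j}^Th_n,\qquad s_n(\theta)=\sum_{j\ge0}\partial_{n-j}h_n.$$

Here $s_n$ is the usual conditional score, and $\psi_n$ is its *eligibility trace* version. These processes and their first two derivatives in $\theta$ are bounded, and their dependence on remote observations decays geometrically. An asterisk denotes evaluation at $\theta^*$. Put

$$R=E\psi_n^*\psi_n^{*T},\qquad M=E\psi_n^*s_n^{*T},\qquad \mathcal I=Es_n^*s_n^{*T}.$$

For every path, $e^{h_n}$ is a probability density in $Y_n$. At the constant path $\theta^*$ it is the true conditional density given $\mathcal F_{n-1}$. Differentiate its integral along $\vartheta_k=\theta^*+a^{n-k}u+v$, which Lemma 1 permits. This gives

$$E[\psi_n^*\mid\mathcal F_{n-1}]=0,\qquad EH_n^*=-R,\qquad E\nabla\psi_n(\theta^*)=-M. \tag{4}$$

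(A4) $R$ is nonsingular.

Define

$$K=R^{-1}M,\qquad \kappa=\min\{\operatorname{Re}z:\ z\text{ is an eigenvalue of }K\}.$$

#### 3.1.2 Consensus Part

Fix the data, so that $m_k$ and $V_k$ are deterministic. Consider the Gaussian chain

$$\theta_0\sim\mathcal N(m_0,V_0),\qquad \theta_{k+1}=a\theta_k+(1-a)m_k+\mathcal N(0,(1-a^2)V_k).$$

Its means $\bar\theta_k$ and covariances $C_k$ satisfy

$$\bar\theta_{k+1}-\bar\theta_k=(1-a)(m_k-\bar\theta_k),\qquad C_{k+1}-C_k=(1-a^2)(V_k-C_k), \tag{5}$$

and its cross-covariances are $C_{jk}=a^{|j-k|}C_{\min(j,k)}$.

Let $\langle\cdot\rangle_p$ and $\operatorname{Cov}_p$ refer to the law of this chain reweighted by $e^{\ell_p}$. By (2), $\theta_p$ then has the parameter marginal of $\mu_p$. The kernel preserves the first two moments, so *both* $\theta_p$ and $\theta_{p+1}$ have mean $m_p$ and covariance $V_p$.

**Lemma 2.** *Let (A1) and (A2) hold.*

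*a) With $T^p_{kl}=\langle\partial_k\partial_l^T\ell_p\rangle_p+\operatorname{Cov}_p(\partial_k\ell_p,\partial_l\ell_p)$,*

$$\langle\theta_j\rangle_p=\bar\theta_j+\sum_kC_{jk}\langle\partial_k\ell_p\rangle_p,\qquad \operatorname{Cov}_p(\theta_j)=C_j+\sum_{k,l}C_{jk}T^p_{kl}C_{lj}. \tag{6}$$

*b) $V_n^{-1}\preceq V_0^{-1}+(n+1)BI$.*

**Proof:** For a Gaussian vector $\Theta$ with mean $\bar\Theta$ and covariance $\mathbf C$,

$$Ee^{t^T\Theta+\ell(\Theta)}=e^{t^T\bar\Theta+t^T\mathbf Ct/2}\,Ee^{\ell(\Theta+\mathbf Ct)}.$$

Differentiating the logarithm once and twice at $t=0$ gives a).

By Lemma 1, the Hessian of $\ell_n$ has operator norm at most $B$, uniformly in $n$. The negative log-density of $(\theta_0,\dots,\theta_n)$ under $\langle\cdot\rangle_n$ therefore has Hessian at most $\mathbf C^{-1}+BI$. By the Cramér–Rao inequality, $V_n\succeq P_n$, where $P_n$ is the last diagonal block of $(\mathbf C^{-1}+BI)^{-1}$.

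This block is the Kalman filtering covariance of the Gaussian chain observed in white noise of precision $B$. Hence $P_0^{-1}=V_0^{-1}+BI$ and

$$P_n^{-1}=\big(a^2P_{n-1}+(1-a^2)V_{n-1}\big)^{-1}+BI\preceq P_{n-1}^{-1}+BI,$$

which proves b). ∎

Fix $\tau\in(0,1)$ with $\tau^3>\max(a,\rho)$, and put $\varepsilon_n=\max_{0\le k\le n}\tau^{n-k}\|V_k\|$.

**Lemma 3.** *Let (A1) and (A2) hold. Whenever $\varepsilon_n\le1$,*

$$\begin{aligned}m_{n+1}&=m_n+V_n\psi_{n+1}(m_n)+O(\varepsilon_n^2+\rho^n\varepsilon_n),\\ V_{n+1}&=V_n+V_nH_{n+1}(m_n)V_n+O(\varepsilon_n^3+\rho^n\varepsilon_n^2).\end{aligned} \tag{7}$$

*The constants depend only on the model and on $a$.*

**Proof:** *Part 1.* Write $\varepsilon=\varepsilon_n$ and $\omega_k=\tau^{k-n-1}$ for $k\le n+1$. Since $\|V_k\|\le\omega_k\varepsilon$ for $k\le n$, geometric summation gives

$$\|C_j\|\le B\omega_j\varepsilon,\qquad \sum_k\|C_{jk}\|\le B\omega_j\varepsilon.$$

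All $\partial_k\ell_p$ and $T^p_{kl}$ are bounded. For $k\le n$, (6) with $j=p=k$ thus gives

$$|m_k-\bar\theta_k|\le B\omega_k\varepsilon,\qquad \|V_k-C_k\|\le B\omega_k^2\varepsilon^2.$$

Summing (5), we obtain for $j\le n+1$

$$|\bar\theta_j-m_n|\le B\omega_j\varepsilon,\qquad \|C_j-V_n\|\le B\omega_j^2\varepsilon^2. \tag{8}$$

Let $\eta_j=\theta_j-m_n$ and $p\in\{n,n+1\}$. Another application of (6) gives

$$|\langle\eta_j\rangle_p|\le B\omega_j\varepsilon,\qquad \langle|\eta_j|^2\rangle_p\le B\omega_j^2\varepsilon.$$

*Part 2.* Let $\Phi$ be $\partial_k\ell_p$ or $\partial_k\partial_l^T\ell_p$. Expand it to second order around the constant path $m_n$. By Lemma 1,

$$|\langle\Phi\rangle_p-\Phi(m_n)|\le B\sum_j\rho^{|j-k|}|\langle\eta_j\rangle_p|+B\sum_{i,j}\rho^{(|i-k|+|j-k|)/2}\langle|\eta_i||\eta_j|\rangle_p\le B\omega_k^2\varepsilon.$$

A first-order expansion similarly gives $\|\operatorname{Cov}_p(\partial_k\ell_p,\partial_l\ell_p)\|\le B\omega_k\omega_l\varepsilon$.

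Now take $j=n+1$ in (6), and subtract the identities for $p=n$ from those for $p=n+1$:

$$\begin{aligned}m_{n+1}-m_n&=\sum_{k=1}^{n+1}a^{n+1-k}C_k\big(\langle\partial_k\ell_{n+1}\rangle_{n+1}-\langle\partial_k\ell_n\rangle_n\big),\\ V_{n+1}-V_n&=\sum_{k,l=1}^{n+1}a^{2n+2-k-l}C_k\big(T^{n+1}_{kl}-T^n_{kl}\big)C_l.\end{aligned}$$

Replace the brackets by the derivatives of $h_{n+1}$ at the constant path $m_n$, and replace $C_k,C_l$ by $V_n$, using (8). Since $\sum_ka^{n+1-k}\omega_k^3\le B$, the errors are $O(\varepsilon^2)$ and $O(\varepsilon^3)$, respectively. By Lemma 1, passing to the stationary derivatives and to infinite sums adds $O(\rho^n\varepsilon)$ and $O(\rho^n\varepsilon^2)$. ∎

#### 3.1.3 Global Model

**Lemma 4.** *Let (A1)–(A4) hold. Almost surely on $\Gamma$, $\varepsilon_n=\|V_n\|$ for all large $n$, and $nV_n\to R^{-1}$.*

**Proof:** By (7), $\|V_{n+1}-V_n\|\le B\varepsilon_n^2$ when $\varepsilon_n\le1$. Since $\varepsilon_{n+1}=\max(\tau\varepsilon_n,\|V_{n+1}\|)$,

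$$\varepsilon_n=\|V_n\|\text{ sufficiently small}\quad\Longrightarrow\quad\varepsilon_{n+1}=\|V_{n+1}\|. \tag{9}$$

On $\Gamma$ we have $\varepsilon_n\to0$. Lemma 2b) rules out $\varepsilon_{n+1}=\tau\varepsilon_n$ for all large $n$, so (9) gives the first claim.

Put $W_n=V_n^2/(\operatorname{tr}V_n)^2$. Then $W_n$ is bounded, $\operatorname{tr}W_n\ge1/d$, and $W_{n+1}-W_n\to0$. By (7),

$$(\operatorname{tr}V_{n+1})^{-1}-(\operatorname{tr}V_n)^{-1}=-\operatorname{tr}(H_{n+1}^*W_n)+o(1).$$

Freeze $W_k$ over sliding blocks of length $L$. The ergodic theorem bounds the upper limit of $|n^{-1}\sum_{k<n}\operatorname{tr}((H^*_{k+1}+R)W_k)|$ by $B\,E\|L^{-1}\sum_{k=1}^L(H_k^*+R)\|$. This tends to zero as $L\to\infty$, by (4). Since $R\succ0$, it follows that $\|V_n\|=O(1/n)$.

Together with Lemma 2b), this allows us to invert (7):

$$V_{n+1}^{-1}=V_n^{-1}-H_{n+1}(m_n)+O(1/n).$$

The ergodic theorem completes the proof. ∎

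From now on we allow the prior to carry any time index $n_0\ge0$. This only shifts the indices in $\varepsilon_n$ and replaces $\rho^n$ by $\rho^{n-n_0}$ in (7). Define

$$Z_n=(m_n,Q_n),\qquad Q_n=(nV_n)^{-1},\qquad F_n(m,Q)=\big(Q^{-1}\psi_n(m),\,-H_n(m)-Q\big).$$

The mean ODE is $\dot Z=\bar F(Z)$, with $\bar F=EF_n$. By (4), it has the equilibrium $Z^*=(\theta^*,R)$, with Jacobian

$$\mathcal A=\begin{pmatrix}-K&0\\ \ast&-I\end{pmatrix}.$$

Fix a compact convex set $\mathcal K$ of pairs $(m,Q)$ with $Q\succ0$, having $Z^*$ in its interior. Let $\varphi_t$ be the flow of a compactly supported $C^1$ field which equals $\bar F$ on $\mathcal K$.

Call a time $n$ *regular* if $Z_n\in\mathcal K$, $\varepsilon_n=\|V_n\|$, and $n$ exceeds a sufficiently large constant depending on $\mathcal K$. By (9), regularity persists while $Z$ stays in $\mathcal K$. At regular times, (7) becomes

$$Z_{n+1}=Z_n+n^{-1}F_{n+1}(Z_n)+O(n^{-2}+\rho^{n-n_0}/n). \tag{10}$$

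**Lemma 5.** *Let (A1)–(A4) hold. There are martingale differences $D_k(z)$, uniformly bounded and Lipschitz in $z\in\mathcal K$, such that the $m$-component of $D_k(Z^*)$ is $R^{-1}\psi_k^*$ and the following holds. Put*

$$\zeta_n=\frac1n+\sup_{n'\ge n}\Big|\sum_{k=n}^{n'-1}\frac{D_{k+1}(Z_k)}{k}\mathbf 1\{Z_k\in\mathcal K\}\Big|.$$

*Then $E[\zeta_n^2\mid\mathcal F_n]\le B/n$, and $\zeta_n=o(n^{-\beta})$ almost surely for every $\beta<1/2$. If the times $n,\dots,n'-1$ are regular, then*

$$Z_{n'}-Z_n=\sum_{k=n}^{n'-1}\frac{\bar F(Z_k)+D_{k+1}(Z_k)}{k}+O(1/n). \tag{11}$$

*If also $n'\le\Lambda n$, then*

$$|Z_{n'}-\varphi_{\log(n'/n)}(Z_n)|\le B_\Lambda\zeta_n. \tag{12}$$

*The constants do not depend on the prior.*

**Proof:** We use the Poisson equation technique [17]. By (A1), the conditional law of the observations from time $n+j$ on, given $\mathcal F_n$, is within $(1-f_-/f_+)^j$ of the stationary law. Together with Lemma 1, this shows that

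$$\hat F_n(z)=\sum_{k>n}E[F_k(z)-\bar F(z)\mid\mathcal F_n]$$

is bounded and Lipschitz on $\mathcal K$. Set $D_{n+1}=F_{n+1}-\bar F+\hat F_{n+1}-\hat F_n$, which is a martingale difference. By (4), the $m$-component of $\hat F_n(Z^*)$ is zero.

Insert this decomposition into (10) and sum by parts. Since $Z_{k+1}-Z_k=O(1/k)$, the terms in $\hat F$ contribute $O(1/n)$, giving (11). Gronwall's inequality gives (12). The bounds on $\zeta_n$ follow from Doob's inequality, and from Azuma's maximal inequality with the Borel–Cantelli lemma. ∎

We also use the martingale central limit theorem [18, Ch. 3] in the following form. Suppose that the increments of a martingale array vanish uniformly and that its summed conditional covariances converge in probability to a constant matrix. Then its sum is asymptotically normal with that covariance. For arrays built on a single filtration, this also holds conditionally on any fixed event of positive probability.

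### 3.2 Convergence Proofs

Theorem 1 gives the obstructions to convergence, and Theorem 2 gives the positive results.

**Theorem 1.** *Let (A1)–(A4) hold, with an arbitrary Gaussian prior.*

*a) If $\kappa<0$, then $P(\Gamma)=0$.*

*b) If $0\le\kappa<1/2$, then almost surely on $\Gamma$, $n^\beta|m_n-\theta^*|\to\infty$ for every $\beta>\kappa$.*

**Proof:** *Part 1.* Take $\beta\in(\kappa,1/2)$, different from the real part of every eigenvalue of $K$. Split $y=y^s+y^f$ along the invariant subspaces of $\mathcal A$, where $y^s$ corresponds to the eigenvalues with real part greater than $-\beta$.

Let $\Pi\ne0$ be the spectral projection of $K$ for its eigenvalues with real part less than $\beta$. Since $\mathcal A$ is block triangular, $|y^s|$ is bounded above and below by constant multiples of $|\Pi y^m|$, where $y^m$ is the $m$-component of $y$.

Choose norms on the two subspaces and numbers $\gamma_2<2^{-\beta}<\gamma<\gamma_1$ such that

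$$|e^{\mathcal A\log2}y^s|\ge\gamma_1|y^s|,\qquad |e^{\mathcal A\log2}y^f|\le\gamma_2|y^f|.$$

For $\eta\in(0,1]$ put $\Delta(y)=|y^s|-\eta|y^f|$. The flow is $C^1$. Hence, on a ball $U\subset\mathcal K$ around $Z^*$ whose radius $\delta$ is small in terms of $\eta$,

$$\Delta\big(\varphi_{\log2}(z)-\varphi_{\log2}(z')\big)\ge\gamma\,\Delta(z-z'),\qquad z,z'\in U. \tag{13}$$

*Part 2.* We show that the event $\mathcal E=\Gamma\cap\{m_n-\theta^*=O(n^{-\beta})\}$ is null. Taking $\beta<0$ then proves a).

Suppose that $P(\mathcal E)>0$. Let $\mathcal E_n$ be the event that $\mathcal E$ holds and that all times $k\ge n$ are regular, with $Z_k\in U$. By Lemma 4, $\mathcal E_n$ increases to $\mathcal E$ almost surely. Lévy's zero–one law gives $P(\mathcal E_n\mid\mathcal F_n)\to\mathbf 1_{\mathcal E}$ in mean. For a constant $p>0$ to be chosen, the event

$$\{P(\mathcal E_n\mid\mathcal F_n)>1-p/16\}$$

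therefore has probability bounded away from zero for large $n$. We work conditionally on it.

Run a second copy of the filter, marked by primes. Its data agree with $Y$ up to time $n$ and are conditionally independent afterwards, with the same law. The event $\mathcal E_n\cap\mathcal E_n'$ has probability at least $1-p/8$. Put $n_j=2^jn$ and $y_j=Z_{n_j}-Z'_{n_j}$. On this event, (12) and (13) give

$$\gamma^{1-j}\Delta(y_j)\ge\Delta(y_1)-\Xi,\qquad \Xi=B\sum_{i\ge1}\gamma^{-i}(\zeta_{n_i}+\zeta'_{n_i}). \tag{14}$$

Since $\gamma>2^{-1/2}$, the expectation of $\Xi$ given both histories up to time $2n$ is at most $B_0n^{-1/2}$. The constant $B_0$ does not depend on $p$, $\eta$ or $\delta$.

We next bound $\Delta(y_1)$ from below. On $\mathcal E_n\cap\mathcal E_n'$, (12) gives $|Z_k-Z_k'|\le B(\zeta_n+\zeta_n')$ for $n\le k\le2n$. Define

$$x_n=0,\qquad x_{k+1}=(I-K/k)x_k+k^{-1}R^{-1}\big(\psi^*_{k+1}-(\psi^*_{k+1})'\big).$$

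Subtract the two copies of (11). On $U$, the Jacobian of $\bar F$ is within $O(\delta)$ of $\mathcal A$, and the $m$-component of $D_{k+1}(Z_k)$ is within $O(\delta)$ of $R^{-1}\psi^*_{k+1}$. By Doob's and Gronwall's inequalities, on $\mathcal E_n\cap\mathcal E_n'$ the error

$$e_n=\sqrt n\,|m_{2n}-m'_{2n}-x_{2n}|$$

is dominated by a variable of $L^2$ norm $O(\delta+n^{-1/2})$. By the ergodic and central limit theorems, $\sqrt n\,x_{2n}$ has a Gaussian limit. This limit is nonsingular by (A4), and does not depend on $p$, $\eta$ or $\delta$.

Now choose the constants in the following order, with $n$ large.

1. Choose a level of $\sqrt n|\Pi x_{2n}|$ which forces $\sqrt n|y_1^s|\ge4B_0$ when $e_n\le1$. Choose $p$ so that this level is exceeded with probability at least $p$.
2. Choose $\eta$ so that $\eta\sqrt n|y_1^f|>B_0$ occurs within $\mathcal E_n\cap\mathcal E_n'$ with probability at most $p/8$.
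3. Choose $\delta$ so that (13) holds and $e_n>1$ occurs within $\mathcal E_n\cap\mathcal E_n'$ with probability at most $p/8$.

Then $\sqrt n\Delta(y_1)\ge3B_0$ with probability at least $p/2$. By the conditional Markov inequality, with probability at least $p/4$ we also have $\sqrt n\,\Xi\le2B_0$. This event must intersect $\mathcal E_n\cap\mathcal E_n'$.

On the intersection, (14) gives $|y_j^s|\ge B_0n^{-1/2}\gamma^{j-1}$ for every $j$. But the definition of $\mathcal E$ gives $|y_j^s|=O(2^{-\beta j})$. Since $\gamma>2^{-\beta}$, this is a contradiction.

*Part 3.* For b), take $\eta=1$ and $y_j=Z_{2^j}-Z^*$. Almost surely on $\Gamma$, (12) and (13) give

$$\Delta(y_{j+1})\ge\gamma\Delta(y_j)-o(2^{-\beta j}).$$

Suppose that $\Delta(y_j)<2^{-\beta j}$ for all large $j$. Then $|y_j^s|\le|y_j^f|+2^{-\beta j}$, so

$$|y_{j+1}^f|\le(\gamma_2+o(1))|y_j^f|+O(2^{-\beta j}).$$

Hence $y_j=O(2^{-\beta j})$. By (12) the path lies in $\mathcal E$, which is null.

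Thus $\Delta(y_j)\ge2^{-\beta j}$ for arbitrarily large $j$, and the recursion for $\Delta$ forces $2^{\beta j}\Delta(y_j)\to\infty$. In particular, $|y_j^f|\le|y_j^s|$ eventually. By (12) and linearization of the flow, $|(Z_n-Z^*)^s|\ge|y_j^s|/B$ for $2^j\le n\le2^{j+1}$. So $n^\beta|m_n-\theta^*|\to\infty$. Since $\beta$ can be taken arbitrarily close to $\kappa$, b) follows. ∎

**Theorem 2.** *Let (A1)–(A4) hold, and let $\kappa>0$.*

*a) For every $\bar V\succ0$ there is $\delta>0$ such that $P(\Gamma)\to1$ as $n_0\to\infty$, uniformly over the priors $\mathcal N(m_0,\bar V/n_0)$ with $|m_0-\theta^*|\le\delta$.*

*b) For any Gaussian prior, almost surely on $\Gamma$, $|m_n-\theta^*|=O(n^{-\beta})$ for every $\beta<\min(\kappa,1/2)$.*

*c) If $\kappa>1/2$ and $P(\Gamma)>0$, then conditionally on $\Gamma$, $\sqrt n(m_n-\theta^*)\Rightarrow\mathcal N(0,\Sigma)$, where*

$$(K-I/2)\Sigma+\Sigma(K-I/2)^T=R^{-1}. \tag{15}$$

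**Proof:** *Part 1.* Give the prior the time index $n_0$, so that $Z_{n_0}=(m_0,\bar V^{-1})$. The ODE started at $(\theta^*,\bar V^{-1})$ moves along a line segment to $Z^*$. Choose $\mathcal K$ with this segment in its interior.

The equilibrium is exponentially stable. We can therefore choose a ball $U$ around $Z^*$, an integer $\Lambda$ and $\delta>0$ with the following properties:

- Trajectories from $U$, or from the allowed initial points, stay a positive distance from the boundary of $\mathcal K$.
- At time $\log\Lambda$ they lie in the concentric ball of half the radius.
- On $U$, the map $\varphi_{\log\Lambda}$ at least halves the distance to $Z^*$.

The time $n_0$ is regular, and $\sup_{n\ge n_0}\zeta_n\le2\zeta_{n_0}$. When $\zeta_{n_0}$ is small, (12) shows inductively that $Z$ stays in $\mathcal K$ and that $Z_{\Lambda^jn_0}\in U$ for all $j\ge1$. Since $\zeta_n\to0$, it also gives $Z_n\to Z^*$. The bound $E\zeta_{n_0}^2\le B/n_0$ proves a).

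*Part 2.* For $0<\beta<\min(\kappa,1/2)$, choose an integer $\Lambda$ so large that

$$|\varphi_{\log\Lambda}(z)-Z^*|\le\tfrac12\Lambda^{-\beta}|z-Z^*|$$

near $Z^*$. Lemma 4, (12) and $\zeta_n=o(n^{-\beta})$ then give $|Z_n-Z^*|=O(n^{-\beta})$ on $\Gamma$. This proves b).

*Part 3.* For c), fix $\beta\in(1/3,1/2)$, and define $r_n$ by

$$m_{n+1}-\theta^*=(I-K/n)(m_n-\theta^*)+n^{-1}R^{-1}\psi^*_{n+1}+r_n.$$

By (11), on $\Gamma$ a sum of the $r_k$ starting at a large $n$ has three contributions. They are an $O(1/n)$ term, a Taylor remainder $O(n^{-2\beta})$, and a martingale with increments $O(k^{-1-\beta})$. After weighting its increments by $k^{(1+\beta)/2}$, this martingale has summable conditional variances on $\Gamma$, so it converges. Abel summation gives $\bar r_n:=\sum_{k\ge n}r_k=O(n^{-2/3})$.

Let $z_1=0$ and $z_{n+1}=(I-K/n)z_n+n^{-1}R^{-1}\psi^*_{n+1}$. Then $v_n=m_n-\theta^*-z_n+\bar r_n$ satisfies

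$$v_{n+1}=(I-K/n)v_n+K\bar r_n/n.$$

Since $\kappa>1/2$, we get $v_n=o(n^{-1/2})$ on $\Gamma$.

Finally, $\sqrt n\,z_n$ is a martingale array sum with uniformly vanishing increments. By the ergodic theorem, its summed conditional covariances tend to

$$\int_0^\infty e^{-(K-I/2)t}R^{-1}e^{-(K-I/2)^Tt}\,dt=\Sigma.$$

The central limit theorem proves c). ∎

**Remark 1.** For $0<\kappa<1/2$, the two theorems give $|m_n-\theta^*|=n^{-\kappa+o(1)}$ on $\Gamma$, whereas $V_n\sim R^{-1}/n$. For any fixed $c$, the credible region $\{\theta:(\theta-m_n)^TV_n^{-1}(\theta-m_n)\le c\}$ therefore excludes the true parameter for all large $n$.

**Remark 2.** Theorem 1a) belongs to the family of results on avoidance of unstable equilibria initiated in [19]. We have given a direct proof because our noise is only known to be nondegenerate on average over time.

## 4 Discussion

### 4.1 Asymptotic Covariance: Loss of Information

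For $d=1$ and $\kappa>1/2$, equation (15) gives

$$\Sigma^{-1}=2M-R=\mathcal I-E(\psi_n^*-s_n^*)^2.$$

The information lost is thus exactly the mean square error of the trace as an approximation of the score. The true asymptotic variance is $1/(2\kappa-1)$ times the reported one, so the filter is calibrated only when $\kappa=1$.

In any dimension, the condition $E(\psi_n^*-s_n^*)(\psi_n^*-s_n^*)^T\prec\mathcal I$ is equivalent to $M+M^T\succ R$. It implies (A4) and $\kappa>1/2$. It plays the role of the positive-real condition in [13].

### 4.2 Design of the Consensus Step

By Lemma 1, $|\psi_n-s_n|\le B(1-a)$, with $B$ independent of $a$. For a fixed model with $\mathcal I\succ0$, all $a$ sufficiently close to one therefore give $\kappa>1/2$. Section 5 shows that no single $a<1$ works for all models. If the hidden states are independent over time, then $\psi=s$ and $K=I$, and the filter is locally efficient and calibrated for every $a$.

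The source of the bias is that the Liu–West kernel preserves the moments of $\theta$ but multiplies its covariance with the hidden state by $a$. As in [1], it matters which quantities are averaged. Shrinking towards $E[\theta\mid x]$, with noise covariance $(1-a^2)\operatorname{Cov}(\theta\mid x)$, leaves every jointly Gaussian law invariant. This variant is therefore exact in the model of Section 5.2. We have not analyzed it for nonlinear models.

## 5 Examples

### 5.1 A Two-State Chain

Let $X_n,Y_n\in\{-1,1\}$ and $\theta^*=0$, with

$$E[X_n\mid X_{n-1}]=\tfrac12X_{n-1}+\tfrac14\tanh\theta,\qquad E[Y_n\mid X_n]=\alpha(X_n-c\tanh\theta).$$

For fixed $c$ and small $\alpha>0$, (A1)–(A3) hold. The stationary mean of $Y_n$ is $\alpha(1/2-c)\tanh\theta$, so the model is identifiable for $c\ne1/2$.

Along a path $\vartheta$, the predicted state mean satisfies

$$\hat x_{n+1}=\tfrac12\hat x_n+\tfrac14\tanh\vartheta_{n+1}+\frac{\alpha Y_n(1-\hat x_n^2)}{2\big(1+\alpha Y_n(\hat x_n-c\tanh\vartheta_n)\big)}.$$

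At the zero path, $d_n=\sum_ja^j\partial_{n-j}\hat x_n$ therefore obeys $d_{n+1}=a(\tfrac12+O(\alpha))d_n+\tfrac14+O(\alpha)$. Hence, uniformly in the data,

$$\psi_n^*=\alpha Y_n\Big(\frac1{4-2a}-c+O(\alpha)\Big),\qquad s_n^*=\alpha Y_n\Big(\frac12-c+O(\alpha)\Big).$$

For $c\ne1/(4-2a)$ and small $\alpha$, (A4) holds, and

$$\kappa\to\frac{1/2-c}{1/(4-2a)-c}\qquad\text{as }\alpha\to0.$$

For each $a<1$, this limit takes every real value except one as $c$ varies. All three regimes thus occur, and $\kappa<0$ for small $\alpha$ when $1/(4-2a)<c<1/2$.

### 5.2 A Linear Gaussian Model

Consider the stationary scalar model

$$X_n=rX_{n-1}+b\theta+W_n,\qquad Y_n=X_n+c\theta+U_n,$$

where $|r|<1$ and the noises $W_n\sim\mathcal N(0,q)$, $U_n\sim\mathcal N(0,1)$ are independent, with $q>0$. This model does not satisfy (A1) and (A2), but it can be solved directly. Let $L$ and $S$ be the steady-state Kalman gain and innovation variance for known $\theta$, and put

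$$G(z)=\frac{b+c(1-rz)}{1-r(1-L)z}.$$

If $G(1)\ne0$, a rescaled sample mean of the observations estimates $\theta^*$ at rate $n^{-1/2}$.

**Theorem 3.** *Let $G(a)\ne0$ and $\kappa:=G(1)/G(a)<1/2$. For every Gaussian prior on $(\theta,X_0)$ with $V_0>0$,*

$$nV_n\to S/G(a)^2,\qquad n^\kappa(m_n-\theta^*)\to\xi\quad\text{almost surely},$$

*where $\xi$ is Gaussian with positive variance. In particular, $|m_n|\to\infty$ almost surely if $\kappa<0$.*

**Proof:** *Part 1.* By translation we may take $\theta^*=0$. Every $\mu_n$ is Gaussian. As in two-stage filtering [20], write the conditional law of $X_n$ given $\theta$ as $\mathcal N(\hat x_n+u_n(\theta-m_n),P_n)$. The Liu–West kernel replaces $u_n$ by $au_n$ and adds $(1-a^2)u_n^2V_n$ to $P_n$. Put

$$S_n=r^2\big(P_n+(1-a^2)u_n^2V_n\big)+q+1,\qquad L_n=1-1/S_n,$$

$$G_n=rau_n+b+c,\qquad \iota_{n+1}=Y_{n+1}-r\hat x_n-(b+c)m_n.$$

Gaussian conditioning gives

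$$V_{n+1}^{-1}=V_n^{-1}+G_n^2/S_n,\qquad P_{n+1}=L_n,\qquad u_{n+1}=(1-L_n)G_n-c,$$

$$m_{n+1}=m_n+\gamma_n\iota_{n+1},\qquad \gamma_n=V_{n+1}G_n/S_n,$$

$$\hat x_{n+1}=r\hat x_n+bm_n+(L_n+u_{n+1}\gamma_n)\iota_{n+1}.$$

The coefficients are deterministic and bounded, and

$$G_{n+1}=ra(1-L_n)G_n+b+c(1-ra).$$

Since $G(a)\ne0$, the sequence $G_n$ cannot tend to zero, and so $V_n\to0$.

The recursions for $S_n$ and $G_n$ are contractions, perturbed by $O(V_n)$ and $O(|L_n-L|)$, respectively. Thus $S_n\to S$ and $G_n\to G(a)$. It follows that $V_n=O(1/n)$, and then that $L_n-L$, $S_n-S$ and $G_n-G(a)$ are $O(1/n)$. This proves the first claim, and gives

$$\gamma_n=\frac1{nG(a)}+O(n^{-2}\log n).$$

*Part 2.* Let $\hat x_n^*$ be the steady-state Kalman estimate at the true parameter. Its innovations $e_n$ are independent $\mathcal N(0,S)$ variables. Put

$$u^*=\frac{b-L(b+c)}{1-r(1-L)},\qquad \tilde x_n=\hat x_n-\hat x_n^*-u^*m_n.$$

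Substitution gives

$$\iota_{n+1}=e_{n+1}-G(1)m_n-r\tilde x_n,\qquad \tilde x_{n+1}=r(1-L)\tilde x_n+O(1/n)\,\iota_{n+1}.$$

With $v_n=n^\kappa m_n$ and $y_n=n^\kappa\tilde x_n$, we obtain the linear system

$$\begin{aligned}v_{n+1}&=v_n+O(n^{-2}\log n)v_n+O(1/n)y_n+\big(G(a)^{-1}+o(1)\big)n^{\kappa-1}e_{n+1},\\ y_{n+1}&=\big(r(1-L)+O(1/n)\big)y_n+O(1/n)v_n+O(n^{\kappa-1})e_{n+1},\end{aligned} \tag{16}$$

with deterministic coefficients. The second equation gives

$$\|y_n\|_2\le B\Big(n^{-1}\max_{j\le n}\|v_j\|_2+n^{\kappa-1}\Big).$$

The noise series in the first equation is an $L^2$-bounded martingale, because $\kappa<1/2$. Gronwall's inequality therefore bounds $\|v_n\|_2$. The other terms of the first equation are then absolutely summable in $L^2$. So $v_n$ converges almost surely and in $L^2$ to a Gaussian variable $\xi$.

For $n>j$, the covariances of $v_n$ and $y_n$ with $e_{j+1}$ solve the homogeneous form of (16). They start from $S(G(a)^{-1}+o(1))j^{\kappa-1}$ and $O(j^{\kappa-1})$, respectively. The same estimates show that the first covariance subsequently changes by $O(j^{\kappa-2}\log j)$. Hence $\operatorname{Cov}(\xi,e_{j+1})\ne0$ for large $j$, and $\xi$ has positive variance. ∎

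For any $a<1$, divergence occurs when $c=1$, $0<r<1$ and $1-r<-b<1-ra$. For instance, $q=1$, $r=0.99$, $a=0.974$ and $b=-0.02$ give $\kappa\approx-0.65$.

Slow convergence occurs already for an autoregression observed in noise with unknown mean, which is the case $b=0$, $c=1$. The same values of $q$, $r$ and $a$ give $\kappa\approx0.28$. For every fixed $a$ and $q$, $\kappa\to0$ as $r\to1$.

**Remark 3.** In this model, the $N$-particle algorithm of Section 2 converges to $\mu_n$ for each fixed $n$, in probability and in every Wasserstein distance. Indeed, if this holds at time $n$, the empirical mean and covariance converge. The new particles are then conditionally independent draws from a law converging to the predictive law, and reweighting by the bounded, positive, continuous function $g$ preserves the convergence. Consequently, if $\kappa<0$, then for any error bound and any probability below one there is a time $n$ at which, for all sufficiently large $N$, the error exceeds the bound with at least that probability.

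## 6 Conclusion

We have shown that the shrinkage step of the Liu–West filter acts as an eligibility trace, and that the filter is not consistent in general for any $a<1$, even without Monte Carlo error. For uniformly mixing models, the number $\kappa$ separates instability, slow and overconfident convergence, and asymptotic normality. In a linear Gaussian model, the first two behaviors hold from every Gaussian prior.

For nonlinear models our positive results are local, and we have not determined the exact behavior at $\kappa=0$ and $\kappa=1/2$. Further work could address these cases, the long-time behavior with a fixed number of particles, and the state-dependent shrinkage of Section 4.2.
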